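# Constant-Factor Representative Action Selection for Log-Concave Bandit Families

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of bandits shares $N$ actions, and only $K$ of them can be kept. The regret of a subset is the expected gap between the best reward among all actions and the best reward within the subset. We ask whether an efficient algorithm can come close to the regret of the best subset of the same size.

We prove that it can whenever the vector of mean rewards is log-concave. This covers Gaussian families with arbitrary mean and covariance. One run of backward elimination with swaps produces, for every $K$, exactly $K$ actions whose regret is within an absolute constant of the optimum. No clustering, smoothness or dimension assumption is needed. For Gaussian families, a variant using an optimization oracle achieves a constant factor, up to an arbitrarily small additive error, at a cost independent of $N$. We also prove that no finite factor is achievable for sub-Gaussian families unless P = NP.

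## 1 Introduction

A decision-maker who meets many related situations can prepare a short list of options in advance and search only that list when a new situation arrives. The length of the list is often fixed by shelf space or by an exploration budget. Can we efficiently find a list that is nearly as good as the best list of that length?

Zhou, Kozdoba and Mannor [23] formulated representative action selection for families of bandits. Their algorithm collects the optimal actions of sampled instances, and they bound its regret through the geometry of the action space. They also pose the optimization problem with a fixed budget $K$, but their bounds give no approximation ratio for it. That problem is the subject of this paper.

### 1.1 The Subset Selection Problem

Let $\mathcal A_{\rm full}$ be a set of $N$ actions. A random bandit instance $\theta$ gives action $a$ the mean reward $\mu_a=\mu_a(\theta)$. For nonempty $S\subseteq\mathcal A_{\rm full}$, put

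$$
M_S=\max_{a\in S}\mu_a,\qquad r_S=M_{\mathcal A_{\rm full}}-M_S,\qquad R(S)=\mathbb E\,r_S .
$$

The benchmark is

$$
\mathrm{OPT}_K=\min_{1\le |S|\le K}R(S).
$$

We want $K$ actions with $R(S)\le C\cdot\mathrm{OPT}_K$, for a constant $C$ that does not depend on the family.

### 1.2 The Subset Selection Algorithm

The algorithm starts from all actions, deletes them one at a time, and repairs the set after each deletion. It accesses the family only through estimates $\widehat R$ satisfying

$$
e^{-\eta}R(S)\le \widehat R(S)\le e^{\eta}R(S),\qquad \eta=\frac1{32N}. \tag{1}
$$

Write $S-s+a$ for $(S\setminus\{s\})\cup\{a\}$.

> **Algorithm 1: Backward Elimination with Swaps**
>
> Set $S_N\leftarrow\mathcal A_{\rm full}$. For $k=N-1,\dots,1$:
>
> 1. **Delete.** Let $S$ minimize $\widehat R$ among the sets $S_{k+1}\setminus\{s\}$ with $s\in S_{k+1}$.
> 2. **Swap.** While some $s\in S$ and $a\notin S$ satisfy $\widehat R(S-s+a)<e^{-2\eta}\widehat R(S)$, set $S\leftarrow S-s+a$.
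> 3. Set $S_k\leftarrow S$.
>
> Output $S_1,\dots,S_N$.

### 1.3 Motivations

Reducing the action space is most useful when $\mathrm{OPT}_K$ is far below the scale of the rewards. The usual methods can fail in exactly this case.

**Example.** Let $K=2$ and let $g,g'$ be independent standard Gaussians.

- For the rewards $(g,-g,\epsilon)$, forward greedy selection takes the constant action first.
- For the rewards $(g+\epsilon g',\,g-\epsilon g',\,-g)$, collecting sampled optimal actions until two are distinct misses the third action with probability bounded away from zero.

In both families $\mathrm{OPT}_2\le\epsilon$, while the expected regret of the method stays bounded away from zero as $\epsilon\to0$.

A guarantee for all $K$ at once also tells us how to choose $K$. Restricting a bandit policy to $S$ for $T$ rounds gives the Bayesian regret bound $O(\sqrt{|S|T\log T})+T\,R(S)$ [23]. By our main theorem, minimizing this expression over $S_1,\dots,S_N$ minimizes it over all subsets, up to a constant factor.

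### 1.4 Contributions

- **A constant factor with exactly $K$ actions.** For every log-concave family and every $K$, Algorithm 1 achieves $R(S_K)\le C\cdot\mathrm{OPT}_K$ (Theorem 4). Up to an additive error, it can be run from samples of an unknown family (Corollary 5).
- **A substitute for the triangle inequality.** Regret is not a metric cost. We show that log-concavity nevertheless forces two sets with nearly equal maxima to agree on their important actions (Lemma 2).
- **Generalization.** For mixtures of $L$ log-concave families, the same algorithm achieves $(1+\epsilon)\mathrm{OPT}_K$ with $(L+O(1/\epsilon))K$ actions (Theorem 6). For Gaussian families, the actions need not be listed (Theorem 7).
- **Limits.** Exact optimization is NP-hard for a centered Gaussian family. Every finite factor is NP-hard for a mixture of three such families (Theorem 8). The oracle result does not extend to all log-concave families (Theorem 9).

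The constant $C$ given by our proof is extremely large. The theorem establishes that an absolute constant exists, and we make no claim about its best value.

## 2 Related Work

**Representative Action Selection** was introduced in [23] and extended to Markov decision processes in [24]. The upper bounds there depend on a partition of the actions into small clusters. The lower bound in [23] subtracts a term proportional to the diameter of the whole action space, so the two bounds do not combine into a ratio.

**Submodular and Supermodular Optimization.** Greedy selection approximates a nonnegative value $\mathbb EM_S$ within $1-1/e$ [18]. As the example shows, this gives no ratio for regret. General ratios for minimizing a decreasing supermodular function depend on its steepness or curvature [14, 21], and two nearly identical actions make them arbitrarily large. Greedy extension reaches $(1+\epsilon)\mathrm{OPT}_K$ by adding about $K\log(R(S_0)/(\epsilon\,\mathrm{OPT}_K))$ actions to an initial set $S_0$ [5].

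**Average Regret Sets and Solution Portfolios.** Zeighami and Wong [22] apply backward elimination to a normalized regret objective in databases, with a guarantee that depends on steepness. Drygala et al. [11] obtain a constant factor for the *value* of a portfolio of independent sets of a matroid under independent Bernoulli weights. To our knowledge, no constant factor for regret with exactly $K$ actions was known, even for centered Gaussian families.

**Clustering.** Our problem is a non-metric $K$-median problem. It includes Bregman clustering with a finite list of centers, where standard guarantees assume that the divergence is comparable to a squared Mahalanobis distance [1]. We borrow three ideas from the metric theory:

- The notion of capture and the summation of test swaps come from Arya et al. [2].
- Backward elimination was analyzed by Chrobak, Kenyon and Young [7], who showed that on its own it has no constant ratio for metric $K$-median.
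- Optima in which every center is expensive to remove are exploited by Awasthi, Blum and Sheffet [3]. Cohen-Addad et al. [8] pass to such an optimum of slightly smaller size and match its clusters with those of a local optimum.

All of these arguments use the triangle inequality. Our replacement rests on the Prékopa–Borell theory [4, 20], which Caplin and Nalebuff [6] applied to choice regions in economics.

**Sparsification of Gaussian Suprema.** De et al. [9] and Nadimpalli [17] approximate a Gaussian supremum by a small *shifted* subprocess, with error proportional to the Gaussian width. Here rewards cannot be shifted, and the error is compared with $\mathrm{OPT}_K$, which can be arbitrarily smaller than the width.

## 3 Problem Setup and Cells

We write $\mathbb E[Z;E]=\mathbb E[Z\mathbf 1_E]$ and $Z_\pm=\max(\pm Z,0)$.

### 3.1 Log-Concave Families

A probability measure $\nu$ on $\mathbb R^N$ is *log-concave* if

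$$\nu(tA+(1-t)B)\ge\nu(A)^t\nu(B)^{1-t}$$

for all compact $A,B$ and all $t\in(0,1)$. We call a family log-concave if the law of $(\mu_a)_a$ is.

We use the following classical facts [4, 20]. A measure with a log-concave density is log-concave. Log-concave measures have finite moments. The class is preserved by affine maps and by conditioning on convex sets of positive measure. In particular, it contains the law of every reward vector that is affine in a Gaussian $\theta$, or in a $\theta$ uniform on a convex body.

If $W$ is a concave function of a log-concave vector, then $t\mapsto\mathbb P(W>t)$ is log-concave. This follows by applying the definition to the superlevel sets of $W$. Hence a bound on $W$ over part of the space extends to the rest.

**Lemma 1 (Extrapolation).** *Let $W$ be integrable with $t\mapsto\mathbb P(W>t)$ log-concave, and let $E$ be any event.*

1. *If $\mathbb P(E)\le4/5$, then $\mathbb E[W;E]\le192\,\mathbb E[W_+;E^c]+180\,\mathbb EW_-$.*
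2. *If $\mathbb P(E)\le1/5$, then $\mathbb E[W;E]\le12\,\mathbb E[W_+;E^c]+\frac34\,\mathbb EW_-$.*

### 3.2 Cells, Losses and Capture

Fix an order on the actions. For $s\in S$, the *cell* $V_S(s)$ is the event that $s$ is the first maximizer of the reward in $S$. The cells of $S$ partition the space of reward vectors. Each is an intersection of halfspaces, so conditioning on a cell preserves log-concavity.

**Definition 1.** The *loss* of $s\in S$ is $\ell_S(s)=R(S\setminus\{s\})-R(S)$, with $\ell_{\{s\}}(s)=\infty$. Put $\tau(S)=\min_{s\in S}\ell_S(s)$.

**Definition 2.** Given nonempty sets $S$ and $O$, an action $s\in S$ *captures* $o\in O$ if

$$\mathbb P\big(V_S(s)\cap V_O(o)\big)>\tfrac45\,\mathbb P\big(V_O(o)\big).$$

Capture of $s$ by $o$ is defined by exchanging the roles. Each action is captured by at most one action of the other set.

**Definition 3.** A set $S$ is *settled* if $R(S-s+a)\ge(1-\frac1{8N})R(S)$ for all $s\in S$ and $a\in\mathcal A_{\rm full}$.

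By (1), the stopping rule and the monotonicity of $R$, every output $S_k$ is settled. For $k<N$ we also have

$$
R(S_k)\le e^{2\eta}\big(R(S_{k+1})+\tau(S_{k+1})\big). \tag{2}
$$

## 4 Regret Analysis

Section 4.1 gives one bound for deletions and one for swaps. Section 4.2 combines them along the run of the algorithm, and Section 4.3 treats mixtures. Throughout, $\kappa=400$.

### 4.1 Removal and Swap Bounds

**Lemma 2 (Removal).** *Let the family be log-concave and let $S,O$ be nonempty. Let $U$ be the set of actions of $S$ that capture no action of $O$. Then*

$$
\sum_{s\in U}\ell_S(s)\le\kappa\,\mathbb E|M_S-M_O|\le\kappa\big(R(S)+R(O)\big).
$$

*In particular, if $|S|>|O|$, then*

$$
\tau(S)\le\frac{\kappa\,(R(S)+R(O))}{|S|-|O|}. \tag{3}
$$

*Proof sketch.* Within a cell of $O$, split $U$ into two groups, each of which is best in $S$ on at most four fifths of the cell. Deleting one group leaves $M_S$ unchanged on the remainder. The gap between $M_O$ and the new maximum is concave on the cell, so Lemma 1 controls it. ∎

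**Lemma 3 (Swaps).** *Let the family be log-concave and let $S$ be settled, with $|S|\ge2$. If $\tau(O)\ge\lambda>0$ and $\tau(S)\le\lambda/(16\kappa)$, then $R(S)\le209\,R(O)$.*

*Proof sketch.* Test one swap for each $o\in O$. If $o$ captures some $s$, exchange the two and apply Lemma 1(2). Otherwise exchange $o$ for the action of least loss. Lemma 2, with $S$ and $O$ interchanged, shows that the second case is rare. ∎

### 4.2 Regret Bounds for the Algorithm

**Theorem 4.** *There is an absolute constant $C$ such that, for every log-concave family, Algorithm 1 uses $O(N^4)$ evaluations of $\widehat R$ and returns sets satisfying*

$$
|S_K|=K,\qquad R(S_K)\le C\cdot\mathrm{OPT}_K\qquad\text{for all }K=1,\dots,N.
$$

*Proof sketch.* Let $m-1$ be the largest amount by which the budget $K$ can be reduced while at most doubling the optimal regret. There is a near-optimal set whose losses are all at least $\mathrm{OPT}_K/m$. Lemmas 2 and 3 then keep the regret at $O(\mathrm{OPT}_K)$ until $K+O(m)$ actions remain.

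For the remaining deletions, compare with an optimal set of size $K-m+1$. By (3), each deletion raises the bound by a factor $1+O(1/m)$, and there are only $O(m)$ of them. ∎

**Remark (Adding a constant).** The proofs use only that $r_S-r_O=M_O-M_S$ and that $r_S\ge\mu_a-M_S$ for every $a$. They remain valid when a constant $\delta\ge0$ is added to every $r_S$. For example, let the $\mu_a$ be finitely many tangent planes of a convex function. Theorem 4 then gives a constant factor for Bregman clustering of a log-concave measure over that list of centers, with no condition on the divergence beyond integrability.

**Remark (Evaluating the regret).** We have

$$R(S)=\sum_{a\in\mathcal A_{\rm full}}\sum_{s\in S}\mathbb E\big[\mu_a-\mu_s;\,V_{\mathcal A_{\rm full}}(a)\cap V_S(s)\big].$$

When the density is known, each term is the integral of a log-concave function. Estimating such integrals to relative accuracy is the task solved in [16]. When the density is unknown, samples suffice.

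**Corollary 5 (Unknown family).** *Let the family be log-concave, with a known bound $\operatorname{Var}(\mu_a-\mu_{a'})\le\sigma^2$ for all $a,a'$. Let $0<\delta\le\sigma$ and $\zeta\in(0,1)$. From $O\big(N^3(N+\log\frac1\zeta)\sigma^2/\delta^2\big)$ independent reward vectors, one can compute in polynomial time sets of sizes $K=1,\dots,N$ such that, with probability at least $1-\zeta$,*

$$R(S_K)\le C(\mathrm{OPT}_K+\delta)\qquad\text{for all }K.$$

### 4.3 Regret Bound for Mixtures

With a constant factor more actions, the ratio approaches one. This remains true when the instances come from several latent types that the algorithm does not know.

**Theorem 6.** *Let the law of the reward vector be a mixture of $L\ge1$ log-concave laws, and let $\epsilon\in(0,1]$. The output of Algorithm 1 satisfies*

$$
R(S_k)\le(1+\epsilon)\,\mathrm{OPT}_K\qquad\text{whenever}\qquad \Big(L+\frac{3(\kappa+1)}\epsilon\Big)K\le k\le N .
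$$

*Proof sketch.* Apply Lemma 2 in each component to find an action of small loss. Test its exchange with each action of an optimal set. ∎

## 5 Generalization and Limits

### 5.1 Gaussian Families with an Optimization Oracle

Suppose now that the actions are too many to list. Let $\mu_a(\theta)=b_a+\langle\phi_a,\theta\rangle$ with $\theta\sim\mathcal N(0,I_n)$. The learner does not know $b$ or $\phi$, but knows a positive bound $\sigma\ge\max_{a,a'}\|\phi_a-\phi_{a'}\|_2$. It has three operations:

- sample an instance;
- obtain an optimal action for the average of two sampled instances;
- evaluate a returned action on a sampled instance.

**Theorem 7.** *Let $\epsilon,\zeta\in(0,1)$. With $\operatorname{poly}(K,1/\epsilon,\log(1/\zeta))$ such operations and arithmetic steps, the learner can find a set $S$ of at most $K$ actions such that, with probability at least $1-\zeta$,*

$$R(S)\le7C\cdot\mathrm{OPT}_K+\epsilon\sigma .$$

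*The number of operations does not depend on $N$ or $n$.*

*Proof sketch.* Solving averaged instances produces a small pool that contains a good action for every cell of an optimal set, apart from cells of negligible probability. Corollary 5 then prunes the pool. Using sample averages as candidates follows Inaba, Katoh and Imai [15]. ∎

This covers paths in an acyclic network, and matchings, with jointly Gaussian edge weights. It also covers deterministic policies of a finite Markov decision process with fixed dynamics and Gaussian rewards.

### 5.2 Lower Bounds

The most general assumption in [23] is the sub-Gaussian increment condition

$$\mathbb P(|\mu_a-\mu_{a'}|\ge u)\le2\exp\!\big(-u^2/(2\|a-a'\|_2^2)\big).$$

This condition is not enough for an approximation guarantee.

**Theorem 8.**

1. *Finding an optimal set of $K$ actions is NP-hard for centered Gaussian families with a given covariance.*
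2. *For mixtures of three centered Gaussian families, it is NP-hard to find $K$ actions within any finite factor of $\mathrm{OPT}_K$. The hard families satisfy the increment condition.*

Nor can log-concavity replace the Gaussian assumption in Theorem 7.

**Theorem 9.** *Fix $C_0,c\ge1$. There is a $K$ such that the following holds for all large square $n$. Consider a randomized algorithm that requests optimal actions at no more than $n^c$ adaptively chosen points of $[0,1]^n$ and outputs at most $K$ of the returned actions. On some family with affine rewards in $[0,2]$ and $\theta$ uniform on $[0,1]^n$, its expected regret exceeds $C_0\cdot\mathrm{OPT}_K+1/8$.*

## 6 Conclusions and Future Work

For log-concave bandit families, representative actions can be selected efficiently, within a fixed budget, at a constant multiple of the best possible regret. Convexity of the cells plays the role that the triangle inequality plays in clustering. It remains open to determine the true ratio of Algorithm 1, and to decide whether a factor $1+\epsilon$ is achievable with exactly $K$ actions.

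## Appendix

**Summary.** Appendices A–D prove the main theorem. Appendices E–G prove its extensions, and Appendices H–I prove the lower bounds.

### A Proof of Lemma 1

Write $G(t)=\mathbb P(W>t)$. Take numbers with $\mathbb P(E)\le u<q<p<1$, and take $A>\mathbb E[W_+;E^c]$ and $B>\mathbb EW_-$. Put

$$t_1=-\frac B{1-p},\qquad t_2=\frac A{q-u}.$$

Markov's inequality gives $G(t_1)\ge p$ and $G(t_2)\le u+(q-u)=q$. By log-concavity,

$$G(t)\le q\,(q/p)^{(t-t_2)/(t_2-t_1)}\qquad\text{for }t\ge t_2 .$$

With $h=q/\log(p/q)$, it follows that

$$
\mathbb E[W;E]\le ut_2+\int_{t_2}^\infty G(t)\,dt\le ut_2+h(t_2-t_1)=\frac{u+h}{q-u}\,A+\frac h{1-p}\,B .
$$

For part 1, take $(u,q,p)=(\frac45,\frac{13}{15},\frac{14}{15})$, for which $h<12$. For part 2, take $(u,q,p)=(\frac15,\frac14,\frac12)$, for which $h<\frac38$. Let $A$ and $B$ decrease to their lower bounds. ∎

### B Proof of Lemma 2

If $|S|=1$, then $U$ is empty, so assume $|S|\ge2$. Fix $o\in O$ whose cell has positive probability. Let $\mathbb P_o$ and $\mathbb E_o$ denote conditioning on $V_O(o)$, and put $\Delta=M_O-M_S$.

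**Step 1: Two groups.** The shares $\mathbb P_o(V_S(s))$ for $s\in U$ sum to at most $1$, and each is at most $4/5$. We claim that $U$ splits into two groups, possibly empty, of total share at most $4/5$ each.

This is clear if the sum is at most $4/5$. If some share is at least $1/5$, that action alone forms the first group. Otherwise, add actions to the first group until its share reaches $1/5$, at which point the share is below $2/5$.

**Step 2: Deleting one group.** Let $Q$ be one of the groups and let $E=\bigcup_{s\in Q}V_S(s)$. Then $\mathbb P_o(E)\le4/5$, and in particular $Q\ne S$. The function

$$W=\mu_o-M_{S\setminus Q}$$

is concave in the reward vector. On $V_O(o)$ we have $W-\Delta=M_S-M_{S\setminus Q}$, which is nonnegative and vanishes outside $E$. Lemma 1(1), applied under the log-concave law $\mathbb P_o$, gives

$$
\begin{aligned}
\mathbb E_o[M_S-M_{S\setminus Q}]&=\mathbb E_o[W;E]-\mathbb E_o[\Delta;E]\\
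&\le192\,\mathbb E_o\Delta_++180\,\mathbb E_o\Delta_-+\mathbb E_o\Delta_-\le200\,\mathbb E_o|\Delta| .
\end{aligned}
$$

**Step 3: Summation.** The function $M_S-M_{S\setminus\{s\}}$ vanishes outside $V_S(s)$, and these cells are disjoint. So, pointwise,

$$\sum_{s\in Q}\big(M_S-M_{S\setminus\{s\}}\big)\le M_S-M_{S\setminus Q}.$$

Adding the two groups gives $\sum_{s\in U}\mathbb E_o[M_S-M_{S\setminus\{s\}}]\le400\,\mathbb E_o|\Delta|$. Averaging over $o$ proves the first inequality of the lemma. The second follows from $|\Delta|=|r_S-r_O|\le r_S+r_O$.

Each $o$ is captured at most once, so $|U|\ge|S|-|O|$. This gives (3). ∎

### C Proof of Lemma 3

For $o\in O$, put $g_o=\mathbb E[\mu_o-M_S;V_O(o)]$. Then $\sum_og_o=R(S)-R(O)$.

**Step 1: A swap available for every $o$.** Let $s_0\in S$ have loss $\tau(S)$, and put $S'=S-s_0+o$. Use $M_{S'}\ge\mu_o$ on $V_O(o)$, and $M_{S'}\ge M_{S\setminus\{s_0\}}$ elsewhere. This gives $R(S)-R(S')\ge g_o-\tau(S)$. Since $S$ is settled,

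$$
g_o\le\tau(S)+\frac{R(S)}{8N}. \tag{4}
$$

This step does not use log-concavity.

**Step 2: A swap when $o$ captures $s$.** Put $S'=S-s+o$. We have $M_{S'}\ge\mu_o$ everywhere, and $M_{S'}\ge M_S$ outside $V_S(s)$. Therefore

$$
R(S)-R(S')\ge g_o-\mathbb E\big[\mu_s-\mu_o;\,V_S(s)\setminus V_O(o)\big].
$$

Condition on $V_S(s)$, and set $W=\mu_s-\mu_o$ and $E=V_O(o)^c$. By capture, $E$ has conditional probability below $1/5$. Within $V_S(s)$ we have $W_-\le r_S$ everywhere and $W_+\le r_O$ on $E^c$. Lemma 1(2) and the assumption that $S$ is settled give

$$
g_o\le\mathbb E\big[12\,r_O+\tfrac34r_S;\,V_S(s)\big]+\frac{R(S)}{8N}. \tag{5}
$$

**Step 3: Summation.** Let $u$ be the number of actions of $O$ that capture no action of $S$. Use (4) for these. For every other $o$, use (5) with one action that it captures. Distinct actions of $O$ capture distinct actions of $S$, so the cells appearing in (5) are disjoint. Since $|O|\le N$,

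$$
R(S)-R(O)\le12R(O)+\tfrac34R(S)+u\,\tau(S)+\tfrac18R(S).
$$

Thus $R(S)\le104R(O)+8u\,\tau(S)$.

Lemma 2 with the two sets interchanged gives $u\lambda\le\kappa(R(S)+R(O))$. Together with $\tau(S)\le\lambda/(16\kappa)$, this yields $8u\,\tau(S)\le\frac12(R(S)+R(O))$. Rearranging gives $R(S)\le209R(O)$. ∎

### D Proof of Theorem 4

Fix $K$. Put $\rho=\mathrm{OPT}_K$ and $x_k=R(S_k)+2\rho$. Since $R(S_N)\le\rho$, we have $x_N\le3\rho$.

**Step 1: One deletion.** Suppose $\mathrm{OPT}_j\le2\rho$. Apply (3) to $S_{k+1}$ and an optimal set of size $j$, and substitute into (2). This gives

$$
x_k\le e^{2\eta}\Big(1+\frac{\kappa}{k+1-j}\Big)x_{k+1}\qquad\text{for }j\le k<N. \tag{6}
$$

If $\rho=0$, then (6) with $j=K$ gives $R(S_K)=0$. Assume from now on that $\rho>0$.

**Step 2: A comparison set with large losses.** Let $j_0$ be the least positive integer with $\mathrm{OPT}_{j_0}\le2\rho$. Put

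$$m=K-j_0+1\ge1,\qquad\lambda=\rho/m .$$

Start from an optimal set of size $K$. As long as the current set has an action of loss less than $\lambda$, remove one such action. The set never becomes empty, because a singleton has infinite loss.

After $t\le m$ removals, the regret is at most $\rho+t\lambda\le2\rho$. So $m$ removals would leave a nonempty set of size $j_0-1$ with regret at most $2\rho$, contradicting the choice of $j_0$. The process therefore stops earlier, at a set $O$ with

$$|O|\le K,\qquad R(O)\le2\rho,\qquad\tau(O)\ge\lambda .$$

**Step 3: Errors do not accumulate.** Put $D=13440\,\kappa^2$ and $k_0=\min(N,K+Dm)$. We show by downward induction that

$$x_k\le420\rho\qquad\text{for }k_0\le k\le N.$$

This holds for $k=N$. Let $K+Dm\le k<N$, and assume it holds for $k+1$. By (6) with $j=K$,

$$x_k\le e^{2\eta}(1+\kappa/D)\cdot420\rho\le840\rho .$$

Applying (3) to $S_k$ and $O$ now gives

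$$
\tau(S_k)\le\frac{\kappa\,x_k}{Dm}\le\frac{840\,\kappa\lambda}D=\frac\lambda{16\kappa}.
$$

Since $S_k$ is settled, Lemma 3 gives $R(S_k)\le209R(O)\le418\rho$. Hence $x_k\le420\rho$.

**Step 4: The last deletions.** For $K\le k<k_0$, apply (6) with $j=j_0$. The denominators $i=k+1-j_0$ are distinct integers between $m$ and $(D+1)m-1$. Since $1+\kappa/i\le(1+1/i)^\kappa$,

$$
x_K\le e^{2\eta N}\,x_{k_0}\prod_{i=m}^{(D+1)m-1}\Big(1+\frac1i\Big)^{\kappa}=e^{1/16}(D+1)^\kappa\,x_{k_0}.
$$

Thus $R(S_K)\le C\rho$ with $C=450(D+1)^\kappa$.

**Step 5: Running time.** Let $S$ be the set obtained just after the deletion in round $k$. By (1) and (3),

$$R(S)\le e^{2\eta}\big((1+\kappa)R(S_{k+1})+\kappa\,\mathrm{OPT}_k\big).$$

This is $O(\mathrm{OPT}_k)$, because $R(S_{k+1})\le C\cdot\mathrm{OPT}_{k+1}\le C\cdot\mathrm{OPT}_k$.

If $\mathrm{OPT}_k=0$, no swap occurs. Otherwise each swap multiplies $\widehat R$ by less than $e^{-2\eta}$, and $\widehat R$ never falls below $e^{-\eta}\mathrm{OPT}_k$. So a round has $O(1/\eta)=O(N)$ swaps. Each search for a swap takes at most $N^2$ evaluations, and there are fewer than $N$ rounds. ∎

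### E Proof of Corollary 5

Fix an action $a_0$. Each $r_S$ is a function of $(\mu_a-\mu_{a_0})_a$ that is $2$-Lipschitz in the maximum norm. Comparing it with its value at the mean of this vector gives $\operatorname{Var}(r_S)\le4N\sigma^2$.

By Chebyshev's inequality, the average of $O(N\sigma^2/(\eta\delta)^2)$ samples of $r_S$ lies within $\eta\delta/2$ of $R(S)$ with probability at least $3/4$. Take the median of $O(N+\log(1/\zeta))$ independent averages. By Hoeffding's inequality and a union bound, these medians have that accuracy for all nonempty subsets at once, with probability at least $1-\zeta$.

Let $\widehat R(S)$ be the median plus $\delta$. On this event, (1) holds for the objective $R+\delta$. Apply Theorem 4 to that objective, as the first remark after it allows. ∎

### F Proof of Theorem 6

Let $S=S_k$ and let $O$ be an optimal set of size $K$. In each mixture component, at most $K$ actions of $S$ capture an action of $O$. So at least $k-LK$ actions capture nothing in any component. Losses and regrets are linear in the law, so averaging Lemma 2 over the components gives

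$$\tau(S)\le\frac{\kappa\,(R(S)+R(O))}{k-LK}.$$

Summing (4) over $O$ yields

$$
R(S)-R(O)\le K\tau(S)+\frac{K\,R(S)}{8N}\le\frac{(\kappa+1)K}{k-LK}\big(R(S)+R(O)\big)\le\frac\epsilon3\big(R(S)+R(O)\big).
$$

The claim follows because $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. ∎

### G Proof of Theorem 7

Put $\epsilon'=\epsilon/C$ and $p_0=(\epsilon'/(4K))^2$. Let the pool $\mathcal B$ consist of the optimal actions of $\lceil4p_0^{-3}\log(2K/\zeta)\rceil$ independent averages of two instances. Each average has the form $\xi/\sqrt2$, where $\xi$ has the standard Gaussian law $\gamma$.

Let $O$ be an optimal set of size $K$, and view its cells as sets of instances $\theta$. For a cell of probability $p_o>0$, write $v_o$ and $\bar r_o$ for the conditional means of $\theta$ and $r_O$ on it. Jensen's inequality gives

$$e^{\|v_o\|^2}\le\mathbb E\big[e^{\langle v_o,\theta\rangle}\mid V_O(o)\big]\le e^{\|v_o\|^2/2}/p_o .$$

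Hence $\|v_o\|^2\le2\log(1/p_o)\le1/p_o$.

**Step 1: Cells with $p_o\ge p_0$.** Let $G=\{x\in V_O(o):r_O(x)\le2\bar r_o\}$. By Markov's inequality, $\gamma(G)\ge p_o/2$. Put $w=(\sqrt2-1)v_o$, so that $\|w\|^2\le\log(1/p_o)$. By Cauchy–Schwarz,

$$
\gamma(G)=\int_{G+w}e^{\langle y,w\rangle-\|w\|^2/2}\,d\gamma(y)\le\gamma(G+w)^{1/2}e^{\|w\|^2/2}.
$$

So $\gamma(G+w)\ge p_o^3/4$. With probability at least $1-\zeta/2$, every cell with $p_o\ge p_0$ therefore has a draw $\xi=x+w$ with $x\in G$. Assume this event, and let $a_o$ be the action returned for that draw.

The instance $\xi/\sqrt2$ is a convex combination of $x$ and $v_o$, with weights in the ratio $1:(\sqrt2-1)$. Rewards are affine and $a_o$ is optimal at this instance, so

$$
(\mu_o-\mu_{a_o})(v_o)\le\frac{(\mu_{a_o}-\mu_o)(x)}{\sqrt2-1}\le\frac{2\bar r_o}{\sqrt2-1}\le5\bar r_o .
$$

The left side equals $\mathbb E[\mu_o-\mu_{a_o}\mid V_O(o)]$. Using $a_o$ in place of $o$ on all these cells thus adds at most $5\,\mathrm{OPT}_K$ to the regret.

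**Step 2: Cells with $0<p_o<p_0$.** Let $o_*$ have the most probable cell. Then $p_{o_*}\ge1/K\ge p_0$ and $\bar r_{o_*}\le K\cdot\mathrm{OPT}_K$. Use $a=a_{o_*}$ on every small cell. Since $\mu_o(v_{o_*})\le\mu_{o_*}(v_{o_*})$,

$$
(\mu_o-\mu_a)(v_o)\le(\mu_{o_*}-\mu_a)(v_{o_*})+\sigma\|v_o-v_{o_*}\|\le5K\cdot\mathrm{OPT}_K+2\sigma/\sqrt{p_o}.
$$

Multiply by $p_o$ and sum. The small cells add at most

$$5K^2p_0\,\mathrm{OPT}_K+2K\sigma\sqrt{p_0}\le\mathrm{OPT}_K+\epsilon'\sigma/2 .$$

Hence $\mathcal B$ contains a set $O'$ of at most $K$ actions with $R(O')\le7\,\mathrm{OPT}_K+\epsilon'\sigma/2$.

**Step 3: Pruning.** If $|\mathcal B|\le K$, output $\mathcal B$. Otherwise apply Corollary 5 to the action set $\mathcal B$, using fresh samples, $\delta=\epsilon'\sigma/2$ and failure probability $\zeta/2$. Regret relative to the pool is $R(\cdot)-R(\mathcal B)$, so the output satisfies

$$
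R(S)\le R(\mathcal B)+C\big(R(O')-R(\mathcal B)+\delta\big)\le7C\cdot\mathrm{OPT}_K+\epsilon\sigma .\qquad∎
$$

### H Proof of Theorem 8

We reduce from Independent Set and from Three-Dimensional Matching, both NP-complete [12].

**Part 1.** Given a graph on $N$ vertices with adjacency matrix $A$, let $\mu\sim\mathcal N(0,I+A/N)$. This covariance is positive definite.

Let $\varphi_\Sigma$ be a nondegenerate centered Gaussian density on $\mathbb R^S$. For $u\ne v$, Plackett's identity [19] states that $\partial\varphi_\Sigma/\partial\Sigma_{uv}=\partial_u\partial_v\varphi_\Sigma$. Two integrations by parts give

$$
\frac{\partial\,\mathbb EM_S}{\partial\Sigma_{uv}}=-\int_{\{x_u=x_v=\max_wx_w\}}\varphi_\Sigma(x)\prod_{w\ne v}dx_w<0 .
$$

Now interpolate along $I+tA/N$ for $0\le t\le1$. For a set $S$ of size $K$, the value $\mathbb EM_S$ is at most the expected maximum of $K$ independent standard Gaussians, with equality exactly when $S$ spans no edge. So if the graph has an independent set of size $K$, every optimal set of size $K$ is one.

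**Part 2.** Let the actions be the given triples $a=(a_1,a_2,a_3)\in[K]^3$. We may assume that every value occurs in every coordinate. Draw $J$ uniformly from $\{1,2,3\}$, draw $g\sim\mathcal N(0,I_K)$ independently, and put $\mu_a=g_{a_J}$.

This is a mixture of three centered Gaussian families. It satisfies $\mathbb P(|\mu_a-\mu_{a'}|\ge u)\le2e^{-u^2/4}$, which is the increment condition when the actions are placed at orthonormal vectors.

Each $g_i$ is the unique largest coordinate of $g$ with positive probability. So $R(S)=0$ exactly when $S$ contains every value in every coordinate. For $|S|\le K$, this says that $S$ is a perfect three-dimensional matching. An algorithm with a finite ratio must return such a matching whenever one exists. ∎

### I Proof of Theorem 9

Put $\beta=1/(12C_0)$. Choose an integer $d>2c/\beta$, and let $K=\lceil\beta^{-d}\log(1/\beta)\rceil$. The family has two kinds of actions.

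- Every $F\subseteq[n]$ of size $\sqrt n$ is a *decoy*, with reward $\beta+|F|^{-1}\sum_{i\in F}\theta_i$.
- There are $K$ *hidden* actions, with rewards $d^{-1}\sum_{i\in H_j}\theta_i$. Here $H_1,\dots,H_K$ are uniformly random disjoint subsets of $[n]$ of size $d$.

**Step 1: Hidden actions are good.** With probability $1-(1-\beta^d)^K\ge1-\beta$, some $H_j$ has all its coordinates at least $1-\beta$. All rewards lie in $[0,1+\beta]$, so

$$\mathrm{OPT}_K\le1+\beta-(1-\beta)^2\le3\beta .$$

Thus $C_0\cdot\mathrm{OPT}_K\le1/4$.

**Step 2: Decoys are bad.** As $n\to\infty$, the expected maximum over all decoys tends to $1+\beta$. Each decoy has mean $\frac12+\beta$ and variance at most $n^{-1/2}$. So any $K$ decoys have expected maximum at most $\frac12+\beta+\sqrt K\,n^{-1/4}$, and hence regret at least $\frac12-o(1)$.

**Step 3: The oracle returns only decoys.** For a query $\theta$, let $F$ index its $\sqrt n$ largest coordinates, with ties broken by index. Let $t$ be the smallest of these coordinates. The decoy $F$ is a best decoy, and its reward is at least $t+\beta$. The $j$th hidden reward is at most $t+|H_j\cap F|/d$. So $F$ is optimal unless $|H_j\cap F|>\beta d$ for some $j$. Let the oracle return $F$ whenever it is optimal.

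For a fixed query, the exceptional event has probability at most $K2^dn^{-\beta d/2}$. Fix the algorithm's random bits, and consider the run in which every query is answered by its decoy $F$. The queries of this run do not depend on the hidden sets. By a union bound, the actual run agrees with it except with probability $K2^dn^{c-\beta d/2}=o(1)$.

The expected regret is therefore at least $\frac12-o(1)$ on average over the hidden sets, and hence for some choice of them. For large $n$, this exceeds $\frac38\ge C_0\cdot\mathrm{OPT}_K+\frac18$. ∎
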